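\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\hh}{\mathfrak h}
\newcommand{\mm}{\mathfrak m}
\newcommand{\sM}{\mathsf M}
\newcommand{\sU}{\mathsf U}
\newcommand{\bF}{\mathbf F}
\newcommand{\hE}{\hat E}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Energy diffusion for slow periodic driving\\ under free addition}
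\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Schr\"odinger evolution generated by $A(vt)+H$, where $A(\cdot)$ is a deterministic periodic family of $N\times N$ Hermitian matrices and $H$ is a time-independent matrix in the Gaussian orthogonal ensemble. We assume that $A$ and its derivatives are bounded, that $(A,A')$ has a nontrivial limiting distribution, and that the limiting density of $A(s)+H$ is positive on a single interval for each $s$. The amplitude of the drive need not be small. When $v\to0$ with $v\gg N^{-1/6}$, we prove that the transition probabilities between instantaneous eigenvectors, over times of order $v^{-2}$, converge weakly to the heat kernel of an explicit diffusion. This derives, for this model, the energy diffusion equation of Ott, Wilkinson and Jarzynski, with the Kubo--Greenwood coefficient. An eigenvector of $A(0)$ in the bulk first spreads according to the ``Cauchy flight'' of Allez and Bouchaud, and then diffuses.
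\end{abstract}

\section{Introduction}

The spreading of energy in a slowly driven chaotic system was first analysed by Ott \cite{ott} in classical mechanics and by Wilkinson \cite{w88,w90} in quantum mechanics. The prediction has two parts. The fraction of states lying below the current energy is an adiabatic invariant. On the longer time scale $v^{-2}$, where $v$ is the speed of the drive, this fraction diffuses with a coefficient given by the Kubo formula. The corresponding Fokker--Planck equation is written down in \cite{jarzynski}. For random matrix Hamiltonians there are several non-rigorous derivations \cite{bulgac,cohen,skvortsov}. The prediction is delicate when the drive is periodic. No fresh randomness enters the system, and interferences are expected to stop the diffusion if the dimension is too small \cite{wa,bsk}.

This problem of quantum dissipation is one of the motivations of Allez and Bouchaud in \cite{ab12,ab}. In \cite{ab} they compute the overlaps between the eigenvectors of a matrix $A$ and those of $A+H$, with $H$ in the Gaussian orthogonal ensemble (GOE). These overlaps describe an infinitely fast change of the Hamiltonian, during which the energy makes a Cauchy flight. Here we keep their model, which is also Deutsch's model of a chaotic system \cite{deutsch}, let $A$ move slowly and periodically, and prove the diffusion law. The drive is deterministic, of arbitrary amplitude, and is applied for about $1/v$ periods. Our restrictions are those of Hypothesis \ref{hyp} (chiefly smoothness, and a limiting density positive on one interval) and the condition $v\gg N^{-1/6}$.

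To our knowledge the energy diffusion equation had not been derived for such a system. The closest rigorous results we know concern deformed Wigner matrices which do not depend on time: eigenstate thermalization \cite{cehk}, and relaxation after a weak perturbation \cite{ehrr}. Diffusion in \emph{space} has been proved for weak static disorder \cite{esy}, for band matrices \cite{yy}, and for potentials renewed by a Markov process \cite{ks}.

We use the operator-valued form of the fixed point equation on which \cite{ab} relies, with time as an operator as in \cite{howland}. Its formal expansion in powers of $v$ is the gradient expansion of Kadanoff and Baym \cite{kb}. The difficulty is to justify this expansion up to times $v^{-2}$, although it breaks down at the spectral edges. Lemma \ref{bulk} does so in the bulk, without any information about the edges.

Section \ref{def} contains the model and our assumptions. In Section \ref{finite} we compare the dynamics in dimension $N$ with a free dynamics. The main result, Theorem \ref{main}, is stated in Section \ref{large} and proved in Section \ref{proof}. In Section \ref{semi} we identify the diffusion coefficient with the Kubo--Greenwood formula and compute it in the semi-circular case. Section \ref{stab} applies the theorem to eigenspaces.

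\section{Definitions and main notations}\label{def}

Fix $\sigma>0$. Let $H$ be an $N\times N$ GOE matrix, with variances $\sigma^2/N$ off the diagonal and $2\sigma^2/N$ on it. Let $A(s)=A_N(s)$ be deterministic Hermitian matrices, smooth and $2\pi$-periodic in $s$, and set
\[
M(s)=A(s)+H .
\]
We denote by $\psi_1^s,\dots,\psi_N^s$ orthonormal eigenvectors of $M(s)$, ordered by increasing eigenvalue. We call $i/N$ the \emph{rank} of $\psi_i^s$. The evolution at speed $v>0$ is
\[
i\,\partial_tU(t,t')=M(vt)\,U(t,t'),\qquad U(t',t')=1 .
\]
We write $\tr$ for the normalized trace, and $\rho_s$ for the density of the free convolution of the measure $\mu_s$ below with the semi-circular law of variance $\sigma^2$. Scalar products are linear in their second argument.

\begin{hypothesis}\label{hyp}\leavevmode
\begin{itemize}
\item[(i)] For every $k\ge0$, $\sup_{N,s}\|\partial_s^kA_N(s)\|<\infty$.
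\item[(ii)] For every $s$, the joint moments of $(A_N(s),A_N'(s))$ with respect to $\tr$ converge to those of a pair $(a_s,a_s')$ in a von Neumann algebra with a faithful tracial state $\tau$. The law of $a_s$ is denoted by $\mu_s$. For at least one $s$, the element $a_s'$ is not a scalar.
\item[(iii)] For every $s$, the set $\{E:\rho_s(E)>0\}$ is an interval.
\end{itemize}
\end{hypothesis}

The matrices $A(s)$ need not commute. By \cite{biane}, the set in (iii) is the image of
\begin{equation}\label{Us}
\mathcal U_s=\Big\{\alpha\in\R:\ \sigma^2\int\frac{\mu_s(da)}{(a-\alpha)^2}>1\Big\}
\end{equation}
under a homeomorphism of $\R$. So (iii) holds for every $\sigma>0$, however small, if each $\mu_s$ has a continuous density which is positive on an open interval and zero elsewhere. It also holds for arbitrary $\mu_s$ if $\sigma$ exceeds the diameter of their supports.

\section{Schr\"odinger dynamics in finite dimension $N$}\label{finite}

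We first replace $H$ by a free semi-circular element, keeping $A$ of size $N$. Let $\cA=M_N(\C)$. Let $(\cM,\tau)$ be the tracial von Neumann algebra generated by $(\cA,\tr)$ and a semi-circular element $h$ of variance $\sigma^2$, free from $\cA$. The conditional expectation onto $\cA$ is denoted by $\cE$.

Let $B(r)$ be a bounded measurable family of Hermitian matrices and $\epsilon(r)\in\{-1,1\}$ a measurable sign, for $0\le r\le\Lambda$. Let $\Gamma_H(r,r')$ be the propagator of $B(r)+\epsilon(r)H$, and $\Gamma_H=\Gamma_H(\Lambda,0)$. We define $\Gamma_h$ in the same way.

\begin{proposition}\label{compare}
For every deterministic matrix $\Pi\ge0$ with $\tr\Pi=1$,
\[
\E\big|\tr(\Pi\Gamma_H)-\tau(\Pi\Gamma_h)\big|\le C\Big(\frac{\sigma\Lambda}{\sqrt N}+\frac{\sigma^2\Lambda^2+\sigma^3\Lambda^3}{N}\Big),
\]
where $C$ is a universal constant.
\end{proposition}

\begin{proof}
By Duhamel's formula, the gradient of $H\mapsto\tr(\Pi\Gamma_H)$ has Hilbert--Schmidt norm at most $\Lambda$. The Gaussian Poincar\'e inequality bounds the variance by $2\sigma^2\Lambda^2/N$.

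For the mean we interpolate, in the spirit of \cite{cgp,bbvh}, between dimensions $n$ and $2n$. Replace $B,\Pi$ by $B\oplus B$, $\Pi\oplus\Pi$, and put $H^\theta=\sqrt\theta\,H_{2n}+\sqrt{1-\theta}\,(H_n\oplus H_n')$, with three independent GOE matrices. Let $\Sigma=1\oplus(-1)$. For a fixed unitary $Y$ of size $2n$ we have, in operator norm,
\begin{align*}
\E[H_{2n}YH_{2n}]&=\sigma^2\tr Y+O(\sigma^2/n),\\
\E[(H_n\oplus H_n')Y(H_n\oplus H'_n)]&=\sigma^2\tr Y+\sigma^2\tr(\Sigma Y)\,\Sigma+O(\sigma^2/n).
\end{align*}
Gaussian integration by parts, Duhamel's formula and $|\tr(\Pi Z)|\le\|Z\|$ then give
\[
\Big|\frac{d}{d\theta}\E\tr(\Pi\Gamma_{H^\theta})\Big|\le\sigma^2\Lambda^2\Big(\sup_{r,r'}\E\big|\tr(\Sigma\,\Gamma_{H^\theta}(r,r'))\big|+\frac Cn\Big).
\]
The trace on the right has mean zero, as one sees by exchanging the two blocks. Its variance is at most $\sigma^2\Lambda^2/n^2$, again by the Poincar\'e inequality. Doubling the dimension therefore changes the mean by at most $C(\sigma^2\Lambda^2+\sigma^3\Lambda^3)/n$. We sum over $n=N,2N,4N,\dots$ The means converge to $\tau(\Pi\Gamma_h)$ by asymptotic freeness \cite[Section 5.4]{agz}, applied to each term of the Dyson series.
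\end{proof}

\section{Eigenvector dynamics in the large $N$ limit}\label{large}

Three regimes should be distinguished.
\begin{itemize}
\item In the \emph{sudden} regime the state has no time to move. Transition probabilities are squared overlaps of eigenvectors, as in \cite{ab}.
\item In the \emph{quantum adiabatic} regime, $N$ is fixed and $v\to0$. If the levels do not cross, the state follows a single eigenvector.
\item In the \emph{diffusive} regime, $v\to0$ but the drive is much too fast for individual levels to be followed. This is the regime we consider.
\end{itemize}
Following \cite{ab}, we encode the transition probabilities in a bivariate distribution function,
\begin{equation}\label{Phi}
\Phi_N^t(x,y)=\frac1N\sum_{i\le xN}\ \sum_{j\le yN}\big|\langle\psi_j^{vt}|U(t,0)|\psi_i^0\rangle\big|^2,\qquad x,y\in[0,1].
\end{equation}
To describe its limit we recall the static theory.

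\begin{proposition}[Biane \cite{biane,biane2}]\label{static}
Let $a$ be a bounded self-adjoint element of a tracial von Neumann algebra, and let $h$ be semi-circular of variance $\sigma^2$ and free from this algebra. For $\Im z>0$, the conditional expectation of $(a+h-z)^{-1}$ onto the algebra is
\[
m=(a-\omega)^{-1},\qquad\text{where}\quad \omega=z+\sigma^2\tau(m),\quad \Im\omega>0 .
\]
One has $\sigma^2\tau(|m|^2)<1$. The function $\omega$ extends continuously to the real axis, and the density $\rho$ of $a+h$ is given by $\Im\omega(E)=\pi\sigma^2\rho(E)$.
\end{proposition}

We apply this to $a_s$, at a real point $E$ where $\rho=\rho_s(E)>0$, and set
\begin{equation}\label{P}
P=\sigma^2|m|^2=\frac{\sigma^2}{(a_s-\Re\omega)^2+\pi^2\sigma^4\rho^2}.
\end{equation}
Then $\Im m=\pi\rho P$ and $\tau(P)=1$. The function \eqref{P} is the limiting squared overlap found in \cite[Theorem 4.3]{ab}. We define
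\begin{equation}\label{D}
D(s,E)=\pi\rho^3\,\tau(PY^*PY),\qquad Y=a_s'-\frac{\tau(Pm\,a_s')}{\tau(Pm)} .
\end{equation}
The denominator does not vanish, since its imaginary part is $\pi\rho\,\tau(P^2)$. Let $n(s,E)=\int_{-\infty}^E\rho_s$. For $x\in(0,1)$ let $E_s(x)$ be the solution of $n(s,E)=x$, and put
\begin{equation}\label{L}
\bar D(x)=\frac1{2\pi}\int_0^{2\pi}D(s,E_s(x))\,ds,\qquad Lf=(\bar Df')' .
\end{equation}
As $P$ is invertible and the variance of $a'_s$ is continuous in $s$, Hypothesis \ref{hyp} gives $\bar D>0$ on $(0,1)$. We shall see that $\bar D$ is smooth.

Let $\cC$ be the space of smooth functions on $[0,1]$ which are constant near $0$ and constant near $1$. We denote by $e^{TL}$ the symmetric Markov semigroup on $(0,1)$ generated by the Friedrichs extension of $(L,\cC)$. It solves $\partial_Tf=\partial_x(\bar D\,\partial_xf)$ with no flux through the endpoints.

\begin{theorem}\label{main}
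Assume Hypothesis \ref{hyp}. Let $v=v_N$ and $t=t_N\ge0$ satisfy
\[
v\to0,\qquad Nv^6\to\infty,\qquad v^2t\to T\in[0,\infty).
\]
\begin{itemize}
\item[(a)] For all $x,y\in[0,1]$, in probability,
\[
\Phi_N^t(x,y)\longrightarrow\int_0^y\big(e^{TL}\mathbf 1_{[0,x]}\big)(y')\,dy' .
\]
\item[(b)] Suppose $T>0$. Let $\phi=\phi_N$ be deterministic unit vectors whose spectral measures for $A_N(0)$ converge weakly to a measure $\nu$ with $\nu(\mathcal U_0)=1$. Then for all $y\in[0,1]$, in probability,
\[
\sum_{j\le yN}\big|\langle\psi_j^{vt}|U(t,0)|\phi\rangle\big|^2\longrightarrow\int_0^y\big(e^{TL}\gamma\big)(y')\,dy',
\qquad
\gamma(x)=\int\frac{\sigma^2\,\nu(d\alpha)}{|\alpha-\omega(0,E_0(x))|^2} .
\]
\end{itemize}
\end{theorem}

Part (b) concerns one initial vector and one realization of $H$. If $\phi$ is an eigenvector of $A(0)$ whose eigenvalue tends to a point of $\mathcal U_0$, then $\gamma$ is the Cauchy flight profile of \cite{ab}, written in the rank variable. It is the initial condition of the diffusion.

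\begin{rem}\label{wigner}\rm
The theorem remains true if $H$ is a real Wigner matrix with centred entries, the same variances and $\E|\sqrt NH_{ab}|^5\le C$, provided $Nv^{20}\to\infty$. Indeed, the law of $H$ enters the proof only through Proposition \ref{compare}, with $\Lambda=O(v^{-2})$. Let $F$ be $\tr(\Pi\Gamma_H)$ or its squared modulus. By Duhamel's formula, $|\partial_{ab}^kF|$ is at most $C\Lambda^k$ times an average of $(|u_a|+|u_b|)(|w_a|+|w_b|)$ over unit vectors $u,w$ which do not depend on $(a,b)$. Hence $\sum_{a,b}|\partial_{ab}^kF|\le C\Lambda^kN$. We interpolate with the GOE and use the cumulant expansion \cite{kkp} up to the fourth cumulant. This shows that $\E F$ changes by $O((1+\Lambda)^5N^{-1/2})$.
\end{rem}

\section{Proof of Theorem \ref{main}}\label{proof}

Until the last step we work with the free Hamiltonian $\sM(s)=A(s)+h\in\cM$ and its propagator $\sU(t,t')$ at speed $v$. In this section $\omega,m,\rho,n,P,Y,D$ are built from $(A_N(s),A_N'(s))$ in place of $(a_s,a'_s)$. All constants are uniform in $N$ large.

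\subsection*{Uniform bounds in the bulk}

Since $\sigma^2\tau(|m|^2)\le1$, we have
\begin{equation}\label{stabil}
\Re\big(1-\sigma^2\tau(m^2)\big)\ge2\sigma^2\tau\big((\Im m)^2\big)\ge2\sigma^2(\Im\tau m)^2 .
\end{equation}
As $\partial_z\tau m=\tau(m^2)/(1-\sigma^2\tau(m^2))$, the function $(\Im\tau m)^3$ is Lipschitz in $z$, with a constant depending only on $\sigma$. Together with Hypothesis \ref{hyp} (i) and (ii), this shows that $\rho$ and $n$ are jointly continuous and converge to their limits uniformly in $(s,E)$. By (iii), $\rho\ge c(\varepsilon)>0$ on
\[
\mathcal K_\varepsilon=\{(s,E):\ \varepsilon\le n(s,E)\le1-\varepsilon\}.
\]
On this set $\|m\|\le(\pi\sigma^2\rho)^{-1}$. By \eqref{stabil} and the implicit function theorem, all derivatives of $\omega$ and $m$ are bounded there, and $\omega$ converges as $N\to\infty$.

We have $\partial_s\tau\log(\sM-z)=\tau(A'm)$. Taking imaginary parts as $z\to E$ gives
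\begin{equation}\label{transport}
\partial_sn=-\rho u,\qquad\text{where}\quad u=\tau(PA').
\end{equation}
Thus $(s,x)=(s,n(s,E))$ are smooth coordinates on $\mathcal K_\varepsilon$, with uniform bounds, and
\[
\ell=\partial_s+u\,\partial_E
\]
is the derivative in $s$ at fixed $x$. The average $\bar D_N(x)$ of $D$ over $s$ at fixed $x$ converges to $\bar D(x)$, and its derivatives are locally bounded. So $\bar D$ is smooth, and the convergence is locally uniform.

The rank at time $t=T/v^2$, in the Heisenberg picture, is
\[
X_T=\sU(t,0)^*\,n\big(vt,\sM(vt)\big)\,\sU(t,0).
\]
For each $T$, the law of $X_T$ under $\tau$ is uniform on $[0,1]$.

\subsection*{The resolvent in time}

Let $\hh=L^2(\R,dt)$ and $\hE=i\partial_t$. Fix $\lambda>0$ and put $p=\lambda v^2/2$. Constants may depend on $\lambda$. On $\hh\otimes L^2(\cM)$ we define
\[
K=\sM(vt)-\hE,\qquad R=(K-ip)^{-1},
\]
so that $\|R\|\le1/p$ and
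\begin{equation}\label{duhamel}
(RJ)(t)=i\int_{-\infty}^te^{-p(t-t')}\sU(t,t')J(t')\,dt' .
\end{equation}
We let $\tau$ and $\cE$ act on the second factor of $B(\hh)\otimes\cM$, and set
\[
G=\cE R,\qquad g=\tau R\in B(\hh).
\]
We write $\|y\|_2^2=\tau(y^*y)$ for $y\in\cM$.

\begin{lemma}\label{algebra}
We have $G=(A(vt)-\hE-ip-\sigma^2g)^{-1}$. For $Z\in B(\hh)\otimes\cA$ and $y\in\cA$,
\begin{align}
\cE[R^*ZR]&=G^*\big(Z+\sigma^2\tau(R^*ZR)\big)G,\label{two}\\
\cE[R^*ZR]&=\cE\big[R^*\,\sigma^2\tau(G^*ZG)\,R\big]+G^*ZG,\label{replace}\\
\|\tau(Gy)\|&\le\|y\|_2/\sigma .\label{contract}
\end{align}
\end{lemma}

\begin{proof}
For $b_0,\dots,b_k\in B(\hh)\otimes\cA$, the free integration by parts formula reads
\[
\cE[hb_0hb_1\cdots hb_k]=\sigma^2\sum_{l=1}^k\tau(b_0h\cdots hb_{l-1})\,\cE[b_lh\cdots hb_k].
\]
We have $R=i\int_0^\infty e^{-pr}e^{-irK}dr$. Apply the formula to the Dyson series of $e^{\pm irK}$ in powers of $h$, resum, and integrate over $r$. With $S=\cE[R^*ZR]$, the result is
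\[
\cE[hR]=-\sigma^2gG,\qquad \cE[hR^*ZR]=-\sigma^2g^*S-\sigma^2\tau(S)\,G .
\]
Applying $\cE$ to $(K-ip)R=1$ and to $(K+ip)R^*ZR=ZR$ gives the formula for $G$ and \eqref{two}.

Let $W=p+\sigma^2\Im g$. It is bounded and $W\ge p$. Since $\Im G=GWG^*=G^*WG$,
\begin{equation}\label{ward}
\sigma^2\tau(GWG^*)=\sigma^2\tau(G^*WG)=W-p .
\end{equation}
The positive map $X\mapsto\sigma^2\tau(G^*XG)$ on $B(\hh)$ therefore sends $W$ below $(1-p/\|W\|)W$, and its powers tend to zero. So for given $Z$ the equation $S=G^*(Z+\sigma^2\tau S)G$ has only one solution. When $Z$ is replaced by $Z-\sigma^2\tau(G^*ZG)$, one solution is $G^*ZG$. With \eqref{two}, this proves \eqref{replace}.

Finally, $\tau(Gy)=\tau(yG)$. By \eqref{ward} and the Cauchy--Schwarz inequality, both $W^{-1/2}\tau(Gy)W^{1/2}$ and $W^{1/2}\tau(yG)W^{-1/2}$ have norm at most $\|y\|_2/\sigma$. The three lines theorem, applied to $W^{z}\tau(Gy)W^{-z}$, gives \eqref{contract}.
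\end{proof}

\subsection*{Expansion of $G$ in the bulk}

A \emph{symbol} is a smooth $\cA$-valued function $q(s,E)=\sum_ke^{-iks}q_k(E)$ whose derivatives of all orders, including order zero, are bounded uniformly in $N$. It is \emph{interior} if it is supported in some $\mathcal K_\varepsilon$, with $\varepsilon$ independent of $N$. We set
\[
\Op(q)=\sum_ke^{-ikvt}q_k(\hE).
\]
The norm of this operator is at most $\sum_k\sup\|q_k\|$, and so is bounded. From $\hE e^{-ikvt}=e^{-ikvt}(\hE+kv)$ and Taylor's formula we get, to any order in $v$,
\begin{equation}\label{calculus}
\Op(q)\Op(r)=\Op(q\#r),\qquad q\#r\sim\sum_{k\ge0}\frac{(iv)^k}{k!}\,\partial_E^kq\ \partial_s^kr .
\end{equation}
In the same way, $\Op(q)^*$ has symbol $\sim\sum_k(iv\,\partial_s\partial_E)^kq^*/k!$.

On any $\mathcal K_\varepsilon$ we can find $\mm=m+vm_1+\dots+v^8m_8$ such that
\begin{equation}\label{formal}
(A-E-ip-\sigma^2\tau\mm)\,\#\,\mm=1+O(v^9).
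\end{equation}
Indeed, the equation at order $v^k$ prescribes $m_k-\sigma^2\tau(m_k)m^2$ in terms of the previous coefficients, and it is solvable by \eqref{stabil}. The coefficient $m_1$ does not depend on $\lambda$. We multiply $\mm$ by a cutoff function of $n$, equal to $1$ on a set $\mathcal K_\varepsilon$ which contains in its interior the supports of the other interior symbols in use. This makes $\mm$ an interior symbol. Replacing $p,m$ by $-p,m^*$, we obtain in the same way a symbol $\mm^-=m^*+O(v)$.

\begin{lemma}\label{bulk}
For every interior symbol $q$, in operator norm,
\[
G\Op(q)=\Op(\mm)\Op(q)+O(v^5),\qquad G^*\Op(q)=\Op(\mm^-)\Op(q)+O(v^5).
\]
\end{lemma}

\begin{proof}
The two statements have the same proof, and we give the first. Let $\Delta=g-\Op(\tau\mm)$. This operator is $O(1)$ by \eqref{contract}. Equation \eqref{formal} gives
\[
(G^{-1}+\sigma^2\Delta)\Op(\mm)\Op(q)=\Op(q)+O(v^9).
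\]
Since $\|G\|=O(v^{-2})$, it follows that
\begin{equation}\label{exact}
\big(G-\Op(\mm)\big)\Op(q)=\sigma^2G\Delta\Op(\mm)\Op(q)+O(v^7).
\end{equation}
We treat this as a linear equation for $\Delta$, in which $G$ is a coefficient.

Let $d(s,E)=\sum_k e^{-iks}\int\hat d_k(\xi)e^{i\xi E}d\xi$ be a symbol with values in $B(\hh)$ and bounded support in $E$. For $X\in B(\hh)$, define
\[
\cQ_dX=\sum_k\int\hat d_k(\xi)\,X\,e^{-ikvt}e^{i\xi\hE}\,d\xi .
\]
The norm of the map $\cQ_d$ is controlled by finitely many derivatives of $d$. For scalar $d$ we have $\cQ_dX=X\Op(d)$. The computation which gave \eqref{calculus} shows that $\cQ_r\cQ_d$ is a map of the same kind, with symbol $\sim\sum_k(iv)^k\,\partial_s^kr\,\partial_E^kd/k!$.

Choose scalar interior symbols $\theta_0,\theta_1$, with $\theta_0=1$ near the support of $q$ and $\theta_1=1$ near the support of $\theta_0$. Write \eqref{exact} for $\theta_1$ and apply $\tau$. As $\Delta$ commutes with $\cA$, we find
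\begin{equation}\label{elliptic}
\cQ_d\Delta=O(v^7),\qquad d(s,E)=\theta_1(s,E)-\sigma^2\tau\big(G\,(\mm\#\theta_1)(s,E)\big).
\end{equation}
By \eqref{contract}, all derivatives of $d$ are bounded. Near the support of $\theta_0$ we have $d=1-\sigma^2\tau(Gm)+O(v)$, where $m=m(s,E)\in\cA$.

We claim that $d$ is uniformly invertible there. For a unit vector $e\in\hh$, let $G_e=\langle e,Ge\rangle\in\cA$. Then $\Im G_e\ge0$, and $\sigma\|G_e\|_2\le1$ by \eqref{contract}. Also $\sigma\|m\|_2=1$. Hence
\begin{align*}
\Re\big\langle e,(1-\sigma^2\tau(Gm))e\big\rangle&=1-\sigma^2\Re\tau(G_em)\ge\frac{\sigma^2}2\|G_e-m^*\|_2^2\\
&\ge\frac{\sigma^2}2\big(\Im\tau(G_e-m^*)\big)^2\ge\frac{\sigma^2\pi^2\rho^2}{2},
\end{align*}
which proves the claim.

Starting from $\theta_0d^{-1}$ and correcting order by order, we find a symbol $r$ such that $\cQ_r\cQ_d=\cQ_{\theta_0}+O(v^7)$. Then \eqref{elliptic} gives $\Delta\Op(\theta_0)=O(v^7)$. Moreover $\Op(\mm)\Op(q)=\Op(\theta_0)\Op(\mm)\Op(q)+O(v^9)$. So the right-hand side of \eqref{exact} is $O(v^5)$.
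\end{proof}

\subsection*{Pulses}

We prepare initial states by a source acting near $t=0$. A \emph{pulse} is a function $J$ such that $\|J(t)\|\le C_k(1+|t|)^{-k}$ for all $k$. It takes values in $L^2(\cM)$, or in the tensor product of $L^2(\cM)$ with an auxiliary Hilbert space on which the operators act trivially.

\begin{lemma}\label{pulse}
Let $J$ be a pulse, $\Psi=RJ$ and $w=\int e^{it\sM(0)}J(t)\,dt$. Then
\begin{equation}\label{point}
\big\|\Psi(t)-i\,\mathbf 1_{t>0}\,e^{-pt}\,\sU(t,0)w\big\|\le Cv\,e^{-p|t|/2}+C(1+|t|)^{-2}.
\end{equation}
In particular $\|\Psi\|=O(1/v)$. For $\varphi\in\cC$,
\begin{equation}\label{observe}
v^2\langle\Psi,\Op(\varphi\circ n)\Psi\rangle=\int_0^\infty e^{-\lambda T}\langle w,\varphi(X_T)w\rangle\,dT+O(v).
\end{equation}
This is uniform over functions $\varphi$ with uniformly bounded derivatives of each order and with $\varphi'$ supported in a fixed compact subset of $(0,1)$.
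\end{lemma}

\begin{proof}
For $t\le0$, \eqref{point} is clear from \eqref{duhamel}. For $t>0$, the times $|t'|\ge t/2$ contribute $O((1+t)^{-2})$ to \eqref{duhamel} and to $w$. For $|t'|<t/2$ we use
\[
|e^{-p(t-t')}-e^{-pt}|\le p|t'|e^{-pt/2},\qquad\|\sU(0,t')-e^{it'\sM(0)}\|\le Cvt'^2 .
\]
This proves \eqref{point}. The right-hand side of \eqref{point} is $O(1)$ in $L^2(dt)$.

Write $\sM$ for multiplication by $\sM(vt)$. We have $\|K\Psi\|\le2\|J\|$ and $\|e^{-i\xi\hE}Ke^{i\xi\hE}-K\|\le Cv|\xi|$. Differentiating $e^{-i\xi\sM}e^{i\xi\hE}\Psi$ in $\xi$, we obtain
\[
\|(e^{i\xi\hE}-e^{i\xi\sM})\Psi\|\le C(|\xi|+\xi^2).
\]
The function $\partial_E(\varphi\circ n)$ is smooth, with bounded support in $E$. By Fourier expansion in $s$ and $E$,
\[
\big\|\big(\Op(\varphi\circ n)-\varphi(n(vt,\sM))\big)\Psi\big\|=O(1).
\]
Together with \eqref{point}, this gives \eqref{observe}.
\end{proof}

We shall use the following pulses. Given a real $\theta\in C_c^\infty(0,1)$ and a unit vector $\zeta\in L^2(\cA)$, let
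\begin{equation}\label{J}
J(t)=\frac1{2\pi}\int\theta(n(0,E))\,e^{-iEt}\,dE\ \zeta,\qquad\text{so that}\quad w=\theta(X_0)\zeta .
\end{equation}
The function $\Op(q)J$ is obtained by inserting $q(vt,E)$ in this integral. Integration by parts in $E$ shows that it is a pulse, and that $\Op(q)J-q(0,\hE)J$ is $v$ times a pulse. It also shows that $\Op(\tilde\theta\circ n)J=J+O(v^9)$ if $\tilde\theta=1$ near the support of $\theta$. By Lemma \ref{bulk},
\begin{equation}\label{GJ}
GJ=\Op(\mm)J+O(v^5).
\end{equation}

\subsection*{The kinetic equation}

\begin{lemma}\label{kinetic}
There are functions $\beta_N$, independent of $\lambda$ and locally bounded on $(0,1)$ with all their derivatives, such that $L_Nf=\bar D_Nf''+\beta_Nf'$ has the following property. For all $\chi\in C_c^\infty(0,1)$ and $f\in\cC$,
\begin{equation}\label{resolvent}
\int_0^\infty e^{-\lambda T}\,\tau\big(\chi(X_0)\,(\lambda f-L_Nf)(X_T)\big)\,dT=\int_0^1\chi f\,dx+O(v).
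\end{equation}
The same holds with $X_0,X_T$ replaced by $X_{T_0},X_{T_0+T}$, uniformly in $T_0\ge0$.
\end{lemma}

\begin{proof}
By polarization we may assume $\chi=\theta^2$. Take the pulse \eqref{J} with $\zeta=1$, and let $\Psi=RJ$. Let $F=f\circ n+vf_1$, where $f_1$ is a scalar interior symbol to be chosen, and let $\bF=\Op(F)$. From $K\Psi=J+ip\Psi$ we get
\begin{equation}\label{balance}
2p\langle\Psi,\bF\Psi\rangle-\langle\Psi,i[K,\bF]\Psi\rangle=-i\langle J,\bF GJ\rangle+i\langle GJ,\bF J\rangle .
\end{equation}
On the right we replaced $R$ by $G$, as $J$ takes values in $L^2(\cA)$. By \eqref{GJ} and Plancherel's formula, the right-hand side is
\[
\frac1{2\pi}\int(\theta^2f)(n(0,E))\ 2\Im\tau m(0,E)\,dE+O(v)=\int_0^1\chi f\,dx+O(v).
\]

We turn to the commutator. Subscripts $s,E$ denote derivatives. Since $h$ commutes with $\bF$,
\[
i[K,\bF]=v\Op(F_s)+Z,\qquad Z=i[A(vt),\bF].
\]
By \eqref{calculus}, $Z=\Op(z)+O(v^9)$ with an interior symbol
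\[
z=vF_EA'+\tfrac i2v^2F_{EE}A''+O(v^3).
\]
Using Lemma \ref{bulk} on the left, and its adjoint on the right, we get
\[
G^*ZG=\Op(\mm^-)\Op(z)\Op(\mm^-)^*+O(v^3).
\]
In particular $G^*ZG=O(v)$, so that \eqref{replace} yields
\begin{equation}\label{eth}
\langle\Psi,Z\Psi\rangle=\langle\Psi,\sigma^2\tau(G^*ZG)\Psi\rangle+O(v).
\end{equation}
We expand by \eqref{calculus} and recall that $u=\sigma^2\tau(m^*A'm)$. This gives
\begin{equation}\label{generator}
v\Op(F_s)+\sigma^2\tau(G^*ZG)=\Op(v\,\ell F+v^2\ell_2F)+O(v^3),
\end{equation}
where, for some smooth coefficient $c$ independent of $F$ and $\lambda$,
\[
\ell_2F=i\sigma^2\tau\big(\tfrac12m^*A''m+m^*A'm_s\big)F_{EE}+i\sigma^2\tau(m_E^*A'm)\,F_{Es}+c\,F_E .
\]
By \eqref{transport}, $\ell_2(f\circ n)=c_2f''+c_1f'$, with $c_1$ smooth and
\[
c_2=i\sigma^2\rho^2\,\tau\big(\tfrac12m^*A''m+m^*A'm_s-u\,m_E^*A'm\big).
\]

Let us compute $c_2$. By \eqref{transport} we have $\ell\rho=-\rho u_E$, and therefore
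\[
\Im c_2=\tfrac12\rho^2(u_s-uu_E)=\tfrac12\,\ell(\rho^2u).
\]
This has mean zero over a period at fixed $x$. For the real part, put $\tilde Y=A'-\ell\omega$, so that $\ell m=-m\tilde Ym$. Then
\[
\Re c_2=-\sigma^2\rho^2\Im\tau(m^*A'\,\ell m)=\rho^2\Im\tau(PA'm\tilde Y).
\]
Applying $\ell$ to $\omega=E+\sigma^2\tau m$ gives $\sigma^2\tau(m^2\tilde Y)=u-\ell\omega=\tau(P\tilde Y)$. Since $\sigma^2m^2-P=2i\pi\sigma^2\rho\,Pm$, we obtain $\tau(Pm\tilde Y)=0$. So $\tilde Y$ is the element $Y$ of \eqref{D}. As $A'-Y^*$ is a scalar, we conclude that
\begin{equation}\label{c2}
\Re c_2=\rho^2\Im\tau(PY^*mY)=\pi\rho^3\,\tau(PY^*PY)=D .
\end{equation}

Let $\beta_N(x)$ be the mean of $c_1$ over a period at fixed $x$. The mean of $\ell_2(f\circ n)$ is then $L_Nf$. As usual in averaging theory, we choose the corrector
\[
f_1(s,x)=-\int_0^s\big(\ell_2(f\circ n)(s',x)-L_Nf(x)\big)\,ds' .
\]
It is periodic and interior. Since $\ell(f\circ n)=0$, the operator \eqref{generator} equals $v^2\Op((L_Nf)\circ n)+O(v^3)$. By \eqref{eth} and $\|\Psi\|^2=O(v^{-2})$, the left-hand side of \eqref{balance} is
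\[
v^2\big\langle\Psi,\Op\big((\lambda f-L_Nf)\circ n\big)\Psi\big\rangle+O(v).
\]
Now \eqref{observe} gives \eqref{resolvent}. Starting at $T_0$ amounts to translating $s$, which changes neither $L_N$ nor the constants.
\end{proof}

\subsection*{Identification of the limit}

Take $\chi=f\in C_c^\infty(0,1)$ real in Lemma \ref{kinetic}. As every $X_T$ is uniformly distributed,
\[
\int_0^\infty\lambda e^{-\lambda T}\,\|f(X_{T_0+T})-f(X_{T_0})\|_2^2\,dT\le\frac{C_f}\lambda+O(v),
\]
where $C_f$ does not depend on $\lambda$. If $T_0\le T_1\le T_0+1/\lambda$, we compare both $f(X_{T_0})$ and $f(X_{T_1})$ with $f(X_T)$ and average over $T\in[T_1,T_1+1/\lambda]$. We get
\[
\limsup_{N\to\infty}\ \sup_{|T_1-T_0|\le1/\lambda}\|f(X_{T_1})-f(X_{T_0})\|_2^2\le C_f'/\lambda .
\]
The quantities $\tau(\chi(X_0)f(X_T))$ define probability measures on $[0,1]^2$ with uniform marginals, and we have just shown that they are asymptotically equicontinuous in $T$. So every subsequence has a further subsequence along which $\beta_N\to\beta$ locally uniformly and
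\[
\tau(\chi(X_0)f(X_T))\longrightarrow\int_0^1\chi\,S_Tf\,dx
\]
for continuous $\chi,f$, locally uniformly in $T$. The $S_T$ are Markov operators which preserve Lebesgue measure and are weakly continuous in $T$. By \eqref{resolvent},
\begin{equation}\label{limit}
\int_0^\infty e^{-\lambda T}S_T\big(\lambda f-\bar Df''-\beta f'\big)\,dT=f,\qquad f\in\cC,\ \lambda>0 .
\end{equation}

The drift is fixed by the invariance of the uniform measure, as in the physical derivations \cite{jarzynski}. Integrating \eqref{limit} over $(0,1)$ gives $\int(\beta-\bar D')f'\,dx=0$. Since $f'$ is an arbitrary element of $C_c^\infty(0,1)$, we have $\beta=\bar D'$.

Next, $(\lambda-L)\cC$ is dense in $L^1(0,1)$. Indeed, let $z$ be a bounded real function orthogonal to this space. Then $z$ is smooth and $(\bar Dz')'=\lambda z$, so $\bar Dz'$ has limits at $0$ and $1$. Both limits vanish, because $f(0)$ and $f(1)$ are arbitrary for $f\in\cC$. Hence $\lambda\int z^2=-\int\bar Dz'^2$, and $z=0$.

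By \eqref{limit}, $S_T$ and $e^{TL}$ therefore have the same Laplace transform, and they coincide. We have proved that for continuous $\chi,f$, locally uniformly in $T$,
\begin{equation}\label{freea}
\tau(\chi(X_0)f(X_T))\longrightarrow\int_0^1f\,e^{TL}\chi\,dx .
\end{equation}

\subsection*{A single initial vector}

Let $\phi$ be as in (b), and $\zeta=\sqrt N\,|\phi\rangle\langle\phi|$. This is a unit vector of $L^2(\cA)$. Put $\gamma_N(x)=\langle\phi,P(0,E)\phi\rangle$, where $x=n(0,E)$. By Proposition \ref{static}, $\gamma_N$ is the density of $X_0$ in the state $\zeta$, on any compact subset of $(0,1)$ and for $N$ large. It converges locally uniformly to $\gamma$.

The function $\gamma$ has integral one. Indeed, for $\alpha\in\mathcal U_0$ and the limiting $\omega$, Fatou's lemma and $\sigma^2\tau(|m|^2)<1$ show that $\alpha$ is not in the closure of the range of $\omega(0,\cdot)$. So $(\alpha-\omega(0,z))^{-1}$ is bounded. It is the Stieltjes transform of a probability measure, which then has the density $\sigma^2\rho_0/|\alpha-\omega|^2$.

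Let $J$ be the pulse \eqref{J}. Fix a Schwartz function $b$, put $\hat b(E)=\int e^{iEr}b(r)dr$, and let $b_t=b(\cdot-t)$ with $t=t_N$. We apply \eqref{two} to the rank one operator $Z=|b_t\rangle\langle b_t|\in B(\hh)$:
\begin{equation}\label{detector}
\langle RJ,ZRJ\rangle=\langle GJ,ZGJ\rangle+\sigma^2\langle GJ,\tau(R^*ZR)\,GJ\rangle .
\end{equation}
We have $t\to\infty$ and $pt=O(1)$. So for any pulse $J'$, with associated vector $w'$, \eqref{point} gives
\begin{equation}\label{reading}
\langle RJ',ZRJ'\rangle=e^{-2pt}\langle w',\mathcal O\,w'\rangle+o(1),\qquad \mathcal O=\sU(t,0)^*\,|\hat b|^2(\sM(vt))\,\sU(t,0).
\end{equation}
By \eqref{GJ} and $\|R\|^2=O(v^{-4})$, we may replace $GJ$ by the pulse $J_1=\Op(\mm)J$ in \eqref{detector}, with an error $O(v)$. The first term on the right then tends to zero. The second equals $\sigma^2\langle RJ',ZRJ'\rangle$, where $J'(t')=1\otimes J_1(t')$ takes values in $L^2(\cM)\otimes L^2(\cA)$ and $L^2(\cA)$ is now the auxiliary space. The Fourier transform of $J_1$ satisfies, uniformly in $E$,
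\[
\sigma^2\|\hat J_1(E)\|^2=(\theta^2\gamma_N)(n(0,E))+O(v).
\]
Using \eqref{reading} on both sides of \eqref{detector}, we find
\begin{equation}\label{reduction}
\langle\theta(X_0)\zeta,\ \mathcal O\,\theta(X_0)\zeta\rangle=\tau\big((\theta^2\gamma_N)(X_0)\,\mathcal O\big)+o(1).
\end{equation}
By linearity and density we may replace $|\hat b|^2$ by any continuous function, uniformly over bounded equicontinuous families. In particular we may take $\mathcal O=f(X_{v^2t})$ with $f$ continuous. If $0\le\theta\le1$, then $\|\zeta-\theta(X_0)\zeta\|^2\le1-\int\theta^2\gamma_N$. We use \eqref{freea} in \eqref{reduction}, and then let $\theta\uparrow1$. This gives
\begin{equation}\label{freeb}
\langle\zeta,f(X_{v^2t})\zeta\rangle\longrightarrow\int_0^1f\,e^{TL}\gamma\,dx .
\end{equation}

\subsection*{Return to random matrices}

For fixed $\xi,\xi'\in\R$, the matrix $U(t,0)^*e^{i\xi'M(vt)}U(t,0)e^{i\xi M(0)}$ is of the form $\Gamma_H$, with $\Lambda=2t+|\xi|+|\xi'|=O(v^{-2})$. Since $Nv^6\to\infty$, the bound of Proposition \ref{compare} tends to zero. We use it with $\Pi=1$ for (a), and with $\Pi=N|\phi\rangle\langle\phi|$ and $\xi=0$ for (b).

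In the first case we obtain the Fourier transform of the joint law of the initial and final energies, and in the second that of the final energy. The free counterparts of these laws have uniformly bounded supports. So the random laws and the free laws are asymptotically equal, for the weak topology and in probability.

The functions $n(s,\cdot)$ are equicontinuous. The marginals in the first case then show that, for $s=0$ and $s=vt$, the value of $n(s,\cdot)$ at the $i$-th eigenvalue of $M(s)$ is $i/N+o(1)$, uniformly in $i$ and in probability. Parts (a) and (b) now follow from \eqref{freea} and \eqref{freeb}, since the limiting laws have absolutely continuous marginals. \qed

\section{Kubo formula and the semi-circular case}\label{semi}

We return to the limiting pair $(a_s,a_s')$, fix $(s,E)$ with $\rho_s(E)>0$, and take $h$ free from the pair. By \eqref{transport}, $u=\tau(Pa_s')$ is the mean velocity of the levels near $E$.

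\begin{proposition}\label{kubo}
Let $\mathring a=a_s'-u$ and $R_z=(a_s+h-z)^{-1}$. Then
\[
D(s,E)=\frac{\rho_s(E)}{\pi}\,\lim_{\eta\downarrow0}\tau\big(\Im R_{E+i\eta}\ \mathring a\ \Im R_{E+i\eta}\ \mathring a\big).
\]
\end{proposition}

This is the Kubo--Greenwood formula. In matrix terms, $D$ is $\pi\rho^3$ times the local average of $N|\langle\psi_i^s|A'(s)|\psi_j^s\rangle|^2$ over pairs of distinct levels near $E$.

\begin{proof}
The integration by parts which gave \eqref{two} yields the known two-resolvent formula (see \cite{cehk}). For non-real $z,z'$, with $m_{\bar z}=m_z^*$,
\[
\tau(R_z\mathring aR_{z'}\mathring a)=\tau(m_z\mathring a\,m_{z'}\mathring a)+\frac{\sigma^2\tau(m_zm_{z'}\mathring a)^2}{1-\sigma^2\tau(m_zm_{z'})}.
\]
Take $z=E+i\eta$. For $z'=\bar z$, the numerator is $O(\eta^2)$ because $\tau(P\mathring a)=0$, and the denominator is $\eta/\Im\omega$. So the fraction tends to zero. For $z'=z$, the identity $\sigma^2m^2=P+2i\pi\sigma^2\rho Pm$ shows that the fraction tends to $-2i\pi\rho\,\tau(Pm\mathring a)^2/\tau(Pm)$. The limit in the statement is therefore
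\[
\pi^2\rho^2\tau(P\mathring aP\mathring a)-\pi\rho\,\Im\frac{\tau(Pm\mathring a)^2}{\tau(Pm)}=\pi\rho\,\Im\tau(P\mathring a\,mY)=\pi^2\rho^2\,\tau(PY^*PY).
\]
The last equality uses $\tau(PmY)=0$, as in \eqref{c2}.
\end{proof}

Now let $A_N(s)=\alpha(s)B_N$, where $\alpha$ is real, smooth, periodic and not constant. Suppose that the $B_N$ are bounded in norm and that their spectral measures tend to the semi-circular law $\rho_{\rm sc}(e)=\sqrt{4-e^2}/2\pi$. With $\alpha(s)=\cos s$ and $B_N$ a realization of an independent GOE matrix, this is a harmonically driven random matrix of the kind considered in \cite{bsk}.

The element $a_s+h$ is semi-circular with variance $r^2=\sigma^2+\alpha^2$, so Hypothesis \ref{hyp} holds. Moreover
\[
a_s'=\frac{\alpha\alpha'}{r^2}(a_s+h)+\frac{\sigma\alpha'}{r}\,\tilde h,
\]
where $\tilde h$ is a standard semi-circular element free from $a_s+h$. The first term gives $u=\alpha\alpha'E/r^2$, and after centring it contributes $O(\eta)$ in Proposition \ref{kubo}. Hence $D=\pi\rho_s^3\sigma^2\alpha'^2/r^2$. In the rescaled energy $e=E/r$, which is a function of the rank alone, the generator is
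\[
L=\frac{\kappa}{\rho_{\rm sc}(e)}\,\partial_e\,\rho_{\rm sc}(e)^2\,\partial_e,\qquad
\kappa=\frac{\sigma^2}{2}\int_0^{2\pi}\frac{\alpha'(s)^2}{(\sigma^2+\alpha(s)^2)^{5/2}}\,ds .
\]
The shape and the amplitude of the drive enter only through the constant $\kappa$.

\section{Eigenspace stability}\label{stab}

Allez and Bouchaud \cite{ab12,ab} measure the stability of an eigenspace by the singular values of a matrix of overlaps. We can do the same at finite speed. Let $I\subset I'\subset[0,1]$ be intervals of positive length, and let $s_1,\dots,s_d$ be the singular values of
\[
\big(\langle\psi_j^{vt}|U(t,0)|\psi_i^0\rangle\big)_{j/N\in I',\ i/N\in I},
\]
where $d$ is the number of columns. Under the assumptions of Theorem \ref{main}, part (a) gives, in probability,
\begin{equation}\label{space}
\frac1d\sum_{k=1}^ds_k^2\longrightarrow\frac1{|I|}\int_{I'}e^{TL}\mathbf 1_I\,dx .
\end{equation}

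If $t=o(v^{-2})$, the limit is $1$, even when $I'=I$. All but a vanishing fraction of the singular values then tend to $1$. This is an adiabatic theorem for macroscopic eigenspaces, with no gap and no margin.

The time scale is sharp. Since $\bar D>0$, the kernel of $L$ consists of the constants. So for $I'=I$ with $|I|<1$, the limit \eqref{space} is smaller than $1$ for every $T>0$. As $T\to\infty$, the limit \eqref{space} tends to $|I'|$, which is the value for independent uniformly distributed subspaces. In the same way $e^{TL}\gamma\to1$ in $L^1$: the system heats up to infinite temperature.

We do not expect the condition $v\gg N^{-1/6}$ to be optimal. It is used only to apply Proposition \ref{compare}. The spacing of the quasi-energies is of order $v/N$, and comparing its inverse with the diffusion time $v^{-2}$ suggests that the theorem should hold down to $v\gg N^{-1}$, where dynamical localization would set in. We have not proved this. We also leave open the case where gaps open and close during the cycle.

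\end{document}
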